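# Faster global convergence with first derivatives for convexly constrained nonlinear systems with Lipschitz first and second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm is introduced for finding a zero of $F:\Omega\to\mathbb R^m$, where $\Omega\subset\mathbb R^n$ is closed and convex. It evaluates only $F$ and $F'$, and its subproblems are convex. It has the global convergence properties of the Inexact-Newton method of Andreani and Martínez under the same smoothness assumptions. If $F'$ and $F''$ are Lipschitz continuous, rates independent of the dimensions are proved. When the forcing terms stay bounded away from 1, the residual after $N$ evaluations is $O(N^{-6/5})$, and $O(N^{-4/3})$ if $m=1$. With no condition on the forcing terms, the best value of the stationarity measure is $O(N^{-4/7})$. The corresponding rates known for methods of Gauss-Newton type are $O(N^{-1})$ and $O(N^{-1/2})$. The exponents $4/7$ and, for $m=1$, $4/3$ are optimal for deterministic methods in unrestricted dimension. Whether $6/5$ is optimal is left open. The results are applied to the Horizontal Nonlinear Complementarity Problem.

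**Keywords.** Nonlinear systems, Inexact-Newton method, convex constraints, global convergence, evaluation complexity, complementarity.

**AMS:** 65H10, 90C30, 90C33, 90C60

## 1 Introduction

We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex and $F$ has values in $\mathbb R^m$. Norms are Euclidean, and $f(x)=\|F(x)\|$.

Andreani and Martínez [1] extended the Inexact-Newton method [7] to (1) by means of directions $d$ such that

$$x+d\in\Omega,\qquad \|d\|\le\Delta,\qquad \|F(x)+F'(x)d\|\le\theta f(x). \tag{2}$$

(They allow any norm in the bound on $d$.) Their algorithm increases the forcing term $\theta<1$ when no such direction exists. The main global result, Theorem 3.1 of [1], says that if $\theta$ is eventually constant, then every limit point solves (1). Their Theorem 3.2 gives stationary limit points in the remaining case. Neither theorem gives a rate. The stationarity measure behind both is

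$$\chi(x)=f(x)-\min\{\|F(x)+F'(x)d\| \;:\; x+d\in\Omega,\ \|d\|\le\Delta\},$$

since (2) is solvable exactly when $\chi(x)\ge(1-\theta)f(x)$.

Rates were obtained later for methods of Gauss-Newton and Levenberg-Marquardt type with a Lipschitz Jacobian. See [4], [8], [13], [14] and, for recent lower bounds, [17]. These analyses give a decrease that is quadratic in the stationarity measure. This yields $\chi=O(N^{-1/2})$ after $N$ evaluations, and $f=O(N^{-1})$ under the hypothesis of Theorem 3.1 of [1].

Better bounds are known when second derivatives are Lipschitz, with the following restrictions. The methods of [5] evaluate second derivatives, and replacing these by differences introduces the dimension. For unconstrained minimization, a gradient of norm at most $\zeta$ is found with $O(\zeta^{-7/4})$ gradient evaluations [2], [12]. Applied to $\|F\|^2$ under the hypothesis of Theorem 3.1 of [1], this bound gives only $f=O(N^{-2/3})$. The extensions in [9], [15] and [16] concern bound or conic constraints, and use Hessian-vector products and other stationarity measures.

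We give an algorithm that keeps the conclusions of Theorems 3.1 and 3.2 of [1] under the smoothness assumed there. If $F'$ and $F''$ are Lipschitz, we also prove the following.

(i) If $\theta$ stays bounded away from 1, then $f=O(N^{-6/5})$, and $f=O(N^{-4/3})$ when $m=1$.

(ii) In all cases, a point with $\chi=O(N^{-4/7})$ is found.

The constants do not depend on $n$, $m$, $\Omega$ or a bound for $\|F'\|$. The algorithm uses neither $F''$ nor the Lipschitz constants. As in [4], we count evaluations and not the work spent on convex subproblems. To our knowledge, these are the first dimension-free bounds with first derivatives that improve on $N^{-1}$ and $N^{-1/2}$ for (1). We know of no earlier bound of type (ii) even for the minimization of a smooth function on a general convex set.

The inner iteration builds on the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [6], and on its deterministic form with midpoint gradients in [10]. Those papers treat unconstrained minimization. The update itself is Korpelevich's extragradient step [11]. What we add is to impose $\Omega$, together with a bound on the linearized change of $F$, as one fixed constraint on the *velocity*, while the direction of the residual is kept frozen.

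Section 2 describes the algorithm and Section 3 contains the convergence results. Section 4 treats complementarity problems. Lower bounds are given in Section 5 and conclusions in Section 6.

## 2 The Accelerated Algorithm

As in [1], $F$ is continuous on an open set that contains $\Omega$, and is continuously differentiable wherever $F\neq0$. We put $\chi=0$ at solutions, and call $x\in\Omega$ *stationary* if $\chi(x)=0$. By convexity, this agrees with the definition in [1]. After rescaling $x$, we take $\Delta=1$.

We use the following fact from the proof of Theorem 3.2 of [1]:

$$x_*\in\Omega\ \text{ not stationary}\quad\Longrightarrow\quad \liminf_{x\to x_*,\ x\in\Omega}\chi(x)>0. \tag{3}$$

To see it, take a feasible $d$ with $\|d\|\le1/2$ that reduces the linear model at $x_*$, and use the direction $x_*+d-x$ at $x$.

The next assumption is needed only for the rates.

**Assumption 2.1.** *$F$ is twice continuously differentiable near $\Omega$ and, for all $x,x'\in\Omega$,*

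$$\|F'(x)-F'(x')\|\le L\|x-x'\|,\qquad \|F''(x)-F''(x')\|\le L\|x-x'\|.$$

These are operator norms. If the two constants are $L_1$ and $L_2$ before rescaling, then $L=\max\{L_1\Delta^2,L_2\Delta^3\}$.

An *evaluation* is the computation of $F$ and $F'$ at one point. The algorithm stops if it ever evaluates at a solution. It keeps a tolerance $\varepsilon_k$ and an estimate $M_k$ of $L$. Given $x_0\in\Omega$, we set $\varepsilon_0=M_0=f(x_0)$, and we write $f_k=f(x_k)$.

**Algorithm 2.1.**

Given $x_k$, $\varepsilon_k$ and $M_k$, iteration $k$ is as follows. Quantities that are not redefined keep their values.

**Step 0.** *Define the forcing term.*
If $f_k=0$, stop. Otherwise set $\theta_k=1-\varepsilon_k/f_k$.

**Step 1.** *Try a full step (optional).*
Choose an Inexact-Newton direction $d_k$ with $x_k+d_k\in\Omega$. If $f(x_k+d_k)\le f_k/2$, set $x_{k+1}=x_k+d_k$ and $\varepsilon_{k+1}=\min\{\varepsilon_k,f_{k+1}\}$, and end the iteration.

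**Step 2.** *Compute the trial points.*
Apply Algorithm 2.2 to $(x_k,\varepsilon_k,M_k)$, obtaining $r_k$, $x_k^+$ and $\bar x_k$.

**Step 3.** *Test the decrease.*
If

$$f(x_k^+)\le f_k-r_k\varepsilon_k/8, \tag{4}$$

set $x_{k+1}=x_k^+$ and $\varepsilon_{k+1}=\min\{\varepsilon_k,f_{k+1}\}$, and end the iteration.

**Step 4.** *Correct one parameter.*
If $f(\bar x_k)\le2f_k$ and (2) has no solution at $\bar x_k$ with $\theta=\theta_k$, set $\varepsilon_{k+1}=\varepsilon_k/2$. Otherwise set $M_{k+1}=2M_k$.

An iteration is *successful* if it ends at Step 1 or Step 3. We denote by $\mathcal K$ the set of iterations at which Step 4 halves $\varepsilon_k$. For these, $\theta_{k+1}=(1+\theta_k)/2$, which is the rule of [1], and

$$\chi(\bar x_k)<(1-\theta_k)f(\bar x_k)\le2\varepsilon_k\qquad(k\in\mathcal K). \tag{5}$$

At all other iterations $\theta_{k+1}\le\theta_k$. Until the algorithm stops, $0<\varepsilon_k\le f_k\le M_k$.

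**Algorithm 2.2.**

The input is $x\in\Omega$ and numbers $\varepsilon$, $M$ with $0<\varepsilon\le f(x)\le M$.

**Step 1.** *Choose the parameters.*
Set

$$r=\frac1{16}\min\left\{\Big(\frac{\varepsilon}{M}\Big)^{1/2},\Big(\frac{\varepsilon f(x)}{M^2}\Big)^{1/3}\right\},\qquad K=\left\lceil4\sqrt{Mr/\varepsilon}\,\right\rceil, \tag{6}$$

and $\alpha=r/K$, $\gamma=32/(\varepsilon K)$. If $m=1$, omit the second term of the minimum.

**Step 2.** *Freeze the residual direction and the set of velocities.*
Define $\lambda=F(x)/f(x)$, $\psi(p)=\langle\lambda,F(p)\rangle$ and

$$S=\{s \;:\; x+s\in\Omega,\ \ \|s\|\le2,\ \ \|F'(x)s\|\le\sqrt{\varepsilon f(x)}+8Mr\}.$$

Let $P$ be the orthogonal projection onto $S$.

**Step 3.** *Move.*
Set $p_0=x$ and $u_0=0$. For $t=0,\dots,K-1$ compute

$$\hat g_t=\nabla\psi(p_t+\tfrac\alpha2u_t),\qquad s_t=P(u_t-\gamma\hat g_t),\qquad w_t=p_t+\tfrac\alpha2s_t,$$

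$$g_t=\nabla\psi(w_t),\qquad u_{t+1}=P(u_t-\gamma g_t),\qquad p_{t+1}=p_t+\alpha s_t.$$

**Step 4.** *Return.*
Return $r$, $x^+=p_K$ and $\bar x=\frac1K\sum_{t}w_t$.

The set $S$ is closed and convex and contains $0$. Since $\varepsilon\le f(x)\le M$, (6) gives

$$r\le\frac1{16},\qquad Mr\ge\frac{\varepsilon}{16},\qquad Mr^2\le\frac{\varepsilon}{256}. \tag{7}$$

All the $p_t$, all evaluation points and $\bar x$ lie in $x+rS\subset\Omega$. So the method is feasible, although positions are never projected. Step 3 of Algorithm 2.2 uses only the products $F'(\cdot)^T\lambda$.

## 3 Convergence results

The first lemma shows that Algorithm 2.2 achieves the decrease (4) unless (2) is unsolvable at $\bar x$. A single damped step guarantees a decrease of order $\varepsilon^2/L$. Here the decrease is of order $K^2\varepsilon^2/M$ and costs $O(K)$ evaluations.

**Lemma 3.1.** *In Algorithm 2.2, let $\theta=1-\varepsilon/f(x)$ and $B=\{p\in\Omega:\|p-x\|\le2r\}$. Suppose that $F$ is continuously differentiable near $B$, and put $\omega=\sup_{p,p'\in B}\|F'(p)-F'(p')\|$. Assume one of the following:*

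*(a) Assumption 2.1 holds and $M\ge L$;*

*(b) $\omega\le\varepsilon/64$.*

*Then $f(\bar x)\le2f(x)$. If, in addition, (2) has a solution at $\bar x$, then $f(x^+)\le f(x)-r\varepsilon/8$.*

**Proof.** Write $f=f(x)$ and $\tau=\varepsilon/16$. In both cases $\omega\le4Mr$, by the Lipschitz condition or by (7). Hence, for $p,p',p''\in B$ with $\|p-p'\|\le2r$,

$$\|F(p)-F(p')-F'(p'')(p-p')\|\le2r\omega\le8Mr^2\le\tau/2. \tag{8}$$

Note that any two points of the convex hull of $p_0,\dots,p_K$ are within distance $2r$.

*Comparison of $f$ and $\psi$.* We claim that

$$f(p)\le\psi(p)+2r\tau\qquad\text{for all }p\in x+rS. \tag{9}$$

By the definition of $S$ and (8),

$$\|F(p)-F(x)\|\le r\sqrt{\varepsilon f}+16Mr^2.$$

If $m=1$, the right side is less than $f$ by (7), so $f(p)=\psi(p)$. If $m>1$, then

$$f(p)\le\frac{f^2+f(p)^2}{2f}=\psi(p)+\frac{\|F(p)-F(x)\|^2}{2f}\le\psi(p)+r^2\varepsilon+\frac{256M^2r^4}{f}.$$

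Each of the last two terms is at most $r\tau$, by (7) and (6). This proves (9).

*Three error estimates.* Define

$$e_t=\langle g_t-\hat g_t,s_t-u_{t+1}\rangle-\frac{\|s_t-u_t\|^2+\|s_t-u_{t+1}\|^2}{2\gamma},\qquad \bar g=\frac1K\sum_tg_t.$$

We claim that

$$e_t\le\tau,\qquad \psi(p_{t+1})-\psi(p_t)\le\alpha\big(\langle g_t,s_t\rangle+\tau\big),\qquad \|\bar g-\nabla\psi(\bar x)\|\le\tau/2. \tag{10}$$

In case (b) the three errors are at most $4\omega$, $2\alpha\omega$ and $\omega$, respectively, and $\omega\le\tau/4$.

Consider case (a). Since $K^2\ge16Mr/\varepsilon$, we have $L\alpha/2\le1/\gamma$. So $\|g_t-\hat g_t\|\le\|s_t-u_t\|/\gamma$, which gives $e_t\le0$. Next, $w_t$ is the midpoint of $p_t$ and $p_{t+1}$. Taylor expansion at $w_t$ bounds the error in the second inequality by $L\|\alpha s_t\|^3/24\le\alpha Mr^2/3\le\alpha\tau$. Finally, expand each $g_t$ at $\bar x$. The linear terms average to zero, and each remainder is at most $\frac L2(2r)^2\le\tau/8$. This proves (10).

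*Decrease of $\psi$.* Let $s\in S$. The two projections satisfy

$$2\gamma\langle g_t,u_{t+1}-s\rangle\le\|u_t-s\|^2-\|u_{t+1}-s\|^2-\|u_{t+1}-u_t\|^2,$$

$$2\gamma\langle\hat g_t,s_t-u_{t+1}\rangle\le\|u_{t+1}-u_t\|^2-\|s_t-u_{t+1}\|^2-\|s_t-u_t\|^2.$$

Adding them, we obtain

$$\langle g_t,s_t-s\rangle\le\frac{\|u_t-s\|^2-\|u_{t+1}-s\|^2}{2\gamma}+e_t.$$

Sum over $t<j$ and use (10), $u_0=0$ and $\psi(x)=f$. For $j\le K$ this gives

$$\psi(p_j)\le f+\alpha\sum_{t<j}\langle g_t,s\rangle+\frac{\alpha\|s\|^2}{2\gamma}+2r\tau. \tag{11}$$

Take $j=K$. Since $\|s\|\le2$ and $2\alpha/\gamma=r\tau$, inequalities (9), (10) and (11) imply

$$f(x^+)\le f+r\big(\langle\nabla\psi(\bar x),s\rangle+6\tau\big)\qquad\text{for all }s\in S. \tag{12}$$

*The residual at $\bar x$.* With $s=0$, (11) gives $\psi(p_j)\le f+2r\tau$ for all $j$. By (8),

$$\psi(\bar x)\le\psi(p_j)+\langle\nabla\psi(\bar x),\bar x-p_j\rangle+\tau/2.$$

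The point $\bar x$ is a convex combination of the $p_j$. Averaging with the same weights removes the linear terms. By (9),

$$f(\bar x)\le f+4r\tau+\tau/2\le f+\tau\le2f.$$

*Choice of $s$.* Let $d$ solve (2) at $\bar x$, and put $v=\bar x+d-x$. Then $x+v\in\Omega$ and $\|v\|\le2$. By (8),

$$\|F(x)+F'(\bar x)v\|\le\theta f(\bar x)+\tau/2\le f-\varepsilon+3\tau/2\le f-\varepsilon/2.$$

Let $a=\|F'(\bar x)v\|$. Taking the inner product with $\lambda$ gives the first inequality below, and expanding the squared norm gives the second:

$$\langle\nabla\psi(\bar x),v\rangle\le-\frac\varepsilon2,\qquad \langle\nabla\psi(\bar x),v\rangle\le-\frac{a^2}{2f}.$$

Put $s=v$ if $a\le\sqrt{\varepsilon f}$, and $s=(\sqrt{\varepsilon f}/a)v$ otherwise. In either case

$$\langle\nabla\psi(\bar x),s\rangle\le-\varepsilon/2=-8\tau,\qquad \|F'(x)s\|\le\sqrt{\varepsilon f}+2\omega\le\sqrt{\varepsilon f}+8Mr.$$

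So $s\in S$, and (12) gives $f(x^+)\le f-2r\tau=f-r\varepsilon/8$. $\square$

The next theorem recovers the conclusions of Theorems 3.1 and 3.2 of [1]. It does not use Assumption 2.1.

**Theorem 3.2.** *Suppose that Algorithm 2.1 does not stop. Then either $f_k\to0$, or else $\mathcal K$ is infinite, $\theta_k\to1$ and every limit point of $\{x_k\}_{k\in\mathcal K}$ is stationary. In particular, if $\sup_k\theta_k<1$, then $f_k\to0$ and every limit point of $\{x_k\}$ solves (1).*

**Proof.** Suppose that $f_k$ decreases to a positive limit. Then only finitely many iterations end at Step 1.

Assume that $\mathcal K$ is finite. Then $\varepsilon_k\ge\underline\varepsilon>0$ for all $k$. By (4), for large $k$,

$$\|x_{k+1}-x_k\|\le16(f_k-f_{k+1})/\underline\varepsilon.$$

So $x_k$ converges to some $x_*$ with $F(x_*)\ne0$, and $F'$ is continuous near $x_*$. If $M_k\to\infty$, then $r_k\to0$, and case (b) of Lemma 3.1 applies for all large $k$. But then $M_k$ is no longer doubled. Hence $M_k$ is eventually constant, and all late iterations satisfy (4) with $r_k\varepsilon_k$ bounded away from zero. This is impossible.

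Therefore $\mathcal K$ is infinite, so $\varepsilon_k\to0$ and $\theta_k\to1$. Since $M_k\ge M_0$, we also have $\|\bar x_k-x_k\|\le2r_k\to0$ along $\mathcal K$. Stationarity follows from (5) and (3). $\square$

To count evaluations, define

$$\Gamma=\max\{2L,f_0\},\qquad W(\varepsilon,t)=\Gamma^{3/4}\varepsilon^{-7/4}+\Gamma^{5/6}\varepsilon^{-5/3}t^{-1/6}.$$

The second term of $W$ is omitted if $m=1$. We define $r_k$ and $K_k$ by (6) also when the iteration ends at Step 1. Below, $C$ denotes absolute constants.

**Lemma 3.3.** *Let Assumption 2.1 hold.*

*(i) The intervals $I_k=(f_k-r_k\varepsilon_k/8,\,f_k]$ of the successful iterations are disjoint, and $I_k\subset(f_k/2,f_k]$. A successful iteration uses at most $1280\int_{I_k}W(\varepsilon_k,t)\,dt$ evaluations.*

*(ii) For any $\varepsilon>0$, the unsuccessful iterations with $\varepsilon_k\ge\varepsilon$ use at most $63(\Gamma/\varepsilon)^{1/4}$ evaluations in total.*

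**Proof.** By Lemma 3.1, $M_k$ is doubled only if $M_k<L$. So $M_k\le\Gamma$. By (7), $K_k\le8\sqrt{M_kr_k/\varepsilon_k}$. Thus the number $c_k$ of evaluations at iteration $k$ satisfies

$$c_k\le2K_k+3\le40\sqrt{M_kr_k/\varepsilon_k}.$$

By (6),

$$\frac{c_k}{r_k\varepsilon_k/8}\le320\,M_k^{1/2}\varepsilon_k^{-3/2}r_k^{-1/2}\le1280\,W(\varepsilon_k,f_k).$$

A successful iteration decreases $f$ by at least $r_k\varepsilon_k/8$, a number smaller than $f_k/2$. Since $W$ is nonincreasing in $t$, (i) follows.

Formula (6) also gives $c_k\le10(M_k/\varepsilon_k)^{1/4}$. The ratio $M_k/\varepsilon_k$ never decreases, and it doubles at each unsuccessful iteration. Summing a geometric series gives (ii). $\square$

We can now prove the main result, which gives a rate in the situation of Theorem 3.1 of [1].

**Theorem 3.4.** *Let Assumption 2.1 hold, and suppose that $\theta_k\le1-\delta$ for all $k$, with $\delta>0$. For $0<\eta<f_0$, Algorithm 2.1 finds $x\in\Omega$ with $\|F(x)\|\le\eta$ in at most*

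$$C\left[\delta^{-7/4}\Big(\frac\Gamma\eta\Big)^{3/4}+\delta^{-5/3}\Big(\frac\Gamma\eta\Big)^{5/6}\right] \tag{13}$$

*evaluations. The second term is absent if $m=1$.*

*The hypothesis on $\theta_k$ holds with $\delta=(1-\bar\theta)/2$ if (2) is solvable with $\theta=\bar\theta<1$ at every $x\in\Omega$ such that $f(x)\le2f_0$.*

**Proof.** For $t\in I_k$ we have $\varepsilon_k\ge\delta f_k\ge\delta t$. By Lemma 3.3, the iterations with $f_k>\eta$ use at most

$$1280\int_{\eta/2}^\infty W(\delta t,t)\,dt+63\Big(\frac{\Gamma}{\delta\eta}\Big)^{1/4}$$

evaluations. Here

$$W(\delta t,t)=\Gamma^{3/4}\delta^{-7/4}t^{-7/4}+\Gamma^{5/6}\delta^{-5/3}t^{-11/6}.$$

Since $\delta\le1$ and $\eta<\Gamma$, integration gives (13).

For the last assertion, recall that $\theta_0=0$ and that $\theta_k$ increases only for $k\in\mathcal K$. For such $k$, $f(\bar x_k)\le2f_0$ and (2) is unsolvable at $\bar x_k$. So $\theta_k<\bar\theta$ and $\theta_{k+1}<(1+\bar\theta)/2$. $\square$

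The following theorem gives a rate in the situation of Theorem 3.2 of [1]. Problem (1) need not have a solution.

**Theorem 3.5.** *Let Assumption 2.1 hold. For $0<\zeta<f_0$, Algorithm 2.1 finds $x\in\Omega$ with $\chi(x)\le\zeta$ in at most*

$$C\left[f_0\,\Gamma^{3/4}\zeta^{-7/4}+(f_0\Gamma)^{5/6}\zeta^{-5/3}\right]\le2C\Big(\frac\Gamma\zeta\Big)^{7/4}$$

*evaluations.*

**Proof.** If $f_k\le\zeta$, then $\chi(x_k)\le\zeta$. If $k\in\mathcal K$ and $\varepsilon_k\le\zeta/2$, then $\chi(\bar x_k)\le\zeta$ by (5). By induction, every iteration performed until one of these events has occurred satisfies $\varepsilon_k>\zeta/4$. By Lemma 3.3, these iterations use at most

$$1280\int_0^{f_0}W(\zeta/4,t)\,dt+63(4\Gamma/\zeta)^{1/4}$$

evaluations. The result follows because $\zeta<f_0\le\Gamma$. $\square$

**Remark.** Let $\varphi\ge\varphi_{\rm low}$ have Lipschitz gradient and Hessian on $\Omega$, and take $F=\varphi-\varphi_{\rm low}+2\zeta$. Then $\chi(x)$ is the smaller of $F(x)\ge2\zeta$ and

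$$\max\{-\langle\nabla\varphi(x),d\rangle \;:\; x+d\in\Omega,\ \|d\|\le1\}.$$

So Theorem 3.5 reduces this standard criticality measure to $\zeta$ in $O(\zeta^{-7/4})$ evaluations of $\varphi$ and $\nabla\varphi$, on any closed convex set.

The gain persists when the directions in (2) shrink like a power $\nu<1/2$ of the residual. In that case the estimate for damped steps gives $O(\eta^{-(1-2\nu)})$ evaluations.

**Corollary 3.6.** *Let Assumption 2.1 hold and let $\nu\in[0,1/2)$ be known. Suppose that, at every $x\in\Omega$ with $f(x)\le2f_0$, (2) has a solution with $\theta=\bar\theta<1$ and $\|d\|\le(f(x)/(2f_0))^\nu$. Then Algorithm 2.1, with restarts, reaches $\|F(x)\|\le\eta$ in $O(\eta^{-5(1-2\nu)/6})$ evaluations.*

**Proof.** Stage $j=0,1,\dots$ starts with $f\le2^{-j}f_0$ and runs the algorithm with $\Delta=2^{-j\nu}$ until $f\le2^{-j-1}f_0$. The condition in the last assertion of Theorem 3.4 holds for this stage. After rescaling, $\Gamma$ is replaced by a number not larger than

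$$\max\{2L\,4^{-j\nu},\,2^{-j}f_0\}\le4^{-j\nu}\Gamma.$$

By (13), the stage uses $O(2^{5j(1-2\nu)/6})$ evaluations. Sum over $j<\log_2(f_0/\eta)$. $\square$

**Remark.** Step 1 of Algorithm 2.1 preserves fast local convergence. Suppose that $f_k\to0$ and $F'$ is $L$-Lipschitz. Suppose also, as in Theorem 3.5 of [1], that $\|F(x_k)+F'(x_k)d_k\|\le t_kf_k$ and $\|d_k\|\le\beta f_k$, with $t_k\to0$. Then

$$f(x_k+d_k)\le(t_k+L\beta^2f_k/2)f_k.$$

So all late iterations end at Step 1 and $f_{k+1}/f_k\to0$. The iterates converge R-superlinearly to a solution $x_*$, since $\|x_k-x_*\|\le2\beta f_k$ for large $k$.

## 4 Application to Complementarity Problems

Given $G,H:\mathbb R^q\to\mathbb R^q$, the Horizontal Nonlinear Complementarity Problem is written in [1] in the form (1), with

$$x=(y,z),\qquad \Omega=\mathbb R^{2q}_+,\qquad F(x)=\begin{pmatrix}G(y)+H(z)\\ y^Tz\end{pmatrix}.$$

In this section the first and second derivatives of $G$ and $H$ are Lipschitz with constant $L_0$. Then Assumption 2.1 holds with $L=L_0+1$, although $F'$ is unbounded. So Theorem 3.5 applies, with a bound that depends only on $L_0$, $f_0$ and $\zeta$.

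Theorem 4.1 of [1] says that a stationary point is a solution if it satisfies the following condition, which is stated there in an equivalent form with diagonal scalings:

$$\text{for every }u\ne0\text{ there is }i\text{ with }[G'(y)^Tu]_i\,[H'(z)^Tu]_i<0. \tag{14}$$

We show that (14) on a bounded level set also gives the hypothesis of Theorem 3.4. Strict complementarity is not required.

**Theorem 4.1.** *Suppose that $\mathcal L=\{x\in\Omega:f(x)\le2f_0\}$ is bounded and that (14) holds on $\mathcal L$. Then there is $\bar\theta<1$ such that (2) is solvable with $\theta=\bar\theta$ throughout $\mathcal L$. Hence the residual of Algorithm 2.1 after $N$ evaluations is $O(N^{-6/5})$.*

**Proof.** By compactness, it suffices to find $\bar\theta$ near each $x_*\in\mathcal L$. If $F(x_*)\neq0$, then $x_*$ is not stationary by Theorem 4.1 of [1], and (3) applies.

Let $F(x_*)=0$, let $x\in\Omega$ be close to $x_*$, and put $e=\|x-x_*\|$. By (14) and compactness, the matrices $G'(y)D-H'(z)(I-D)$, with $D$ diagonal and $0\le D\le I$, have uniformly bounded inverses. Define

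$$\Lambda(v)=G'(y)v^++H'(z)v^-,\qquad v^\pm=\max\{\pm v,0\}.$$

The difference $\Lambda(v)-\Lambda(v')$ is one of these matrices applied to $v-v'$. So $\Lambda$ has a uniformly Lipschitz inverse and closed range. It is onto, by invariance of domain. Thus there is a point $x'=(y',z')=(v^+,v^-)$ such that

$$G(y)+H(z)+G'(y)(y'-y)+H'(z)(z'-z)=0. \tag{15}$$

The complementary pair $x_*$ satisfies (15) up to $o(e)$, so $\|x'-x_*\|=o(e)$. Let $\mu=\min\{y,z\}$. Since $\|\mu\|^2\le y^Tz\le f(x)$, the complementary pair $(y-\mu,z-\mu)$ satisfies (15) up to $O(\sqrt{f(x)})$. Hence $\|x'-x\|=O(\sqrt{f(x)})$, and therefore $e^2=O(f(x))$.

Take $d=(x'-x)/2$. The first $q$ components of $F(x)+F'(x)d$ are $(G(y)+H(z))/2$, and the last is $\frac12\sum_i(z_iy_i'+y_iz_i')\ge0$. If $[y_*]_i>0$, then $z_i'=0$ and the $i$-th term of the sum is $(1+o(1))y_iz_i$. The case $[z_*]_i>0$ is symmetric. If both vanish, the term is $o(e^2)$. So

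$$\|F(x)+F'(x)d\|\le\big(\tfrac12+o(1)\big)f(x),$$

and $d$ solves (2) with $\theta=2/3$ for $x$ near $x_*$. $\square$

Here $\bar\theta$ depends on the problem. The theorem shows that Theorem 3.4 covers degenerate problems in the smooth formulation of [1]. It is not meant to compete with the local rates of methods based on nonsmooth reformulations.

## 5 Lower bounds

Lower bounds for unconstrained minimization are due to Carmon, Duchi, Hinder and Sidford [3] and, in sharp form under higher-order smoothness, to Zhou [18]. For comparison with Theorem 3.4 we need examples whose gradient is bounded away from zero everywhere. We construct them by the chain and rotation method of [3], and claim no novelty for the exponents.

**Theorem 5.1.** *There are $c,\zeta_0>0$ with the following property. Let $0<\zeta\le\zeta_0$ and $\eta\ge\zeta$, and consider any deterministic method that accesses $F$ only through evaluations. Then there are $n$ and $F:\mathbb R^n\to\mathbb R$, satisfying Assumption 2.1 with $L=1$ and $\Omega=\mathbb R^n$, such that*

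*(i) $\eta\le F(0)\le2\eta$, and $\|F'(x)\|\ge\zeta$ for all $x$;*

*(ii) $F\ge\eta$ at the first $\lceil c\,\eta\,\zeta^{-7/4}\rceil$ evaluation points.*

*If the condition on $F''$ is dropped, then (ii) holds with $\zeta^{-2}$ in place of $\zeta^{-7/4}$.*

**Proof.** Let $K,T$ be positive integers. Let $D$ be the matrix of consecutive differences on $\mathbb R^{3K}$, and put $A=I+100K^2D^TD$. Let $a$, $b$ and $h$ be the normalized indicator vectors of the first $K$, the last $K$, and all $3K$ coordinates. The kernel of $D^TD$ is spanned by $h$, and its other eigenvalues are at least $4\sin^2(\pi/(6K))\ge4/(9K^2)$. So $\|A^{-1}-hh^T\|\le1/45$, and

$$a^TA^{-1}a,\quad a^TA^{-1}b,\quad b^TA^{-1}b\ \in[0.3,\,0.4]. \tag{16}$$

Fix nondecreasing $C^\infty$ functions $\Psi,\Phi:\mathbb R\to[0,\infty)$ whose derivatives have compact support, such that $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'\ge10$ on $[-1,5]$. For $v=(v_1,\dots,v_T)\in(\mathbb R^{3K})^T$ write $a_i=a^Tv_i$, $b_i=b^Tv_i$ and $b_0=1$. Define

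$$g(v)=\sum_{i=1}^T\Big[\tfrac12v_i^TAv_i-\Psi(b_{i-1})\Phi(a_i)\Big]-5b_T^2\Psi(b_T).$$

The nonquadratic terms depend on mutually orthogonal groups of variables. Hence $\nabla g$ is $C_1K^2$-Lipschitz and $\nabla^2g$ is $C_1$-Lipschitz, for an absolute constant $C_1$.

We claim that $\|\nabla g\|\ge1$ everywhere. Block $i$ of $\nabla g$ is $Av_i-\pi_ia-\rho_ib$, where $\pi_i=\Psi(b_{i-1})\Phi'(a_i)\ge0$ and $\rho_i\ge0$. If $\|\nabla g(v)\|<1$, then (16) and $\|A^{-1}\|\le1$ give

$$0.3(\pi_i+\rho_i)-1<a_i,\ b_i<0.4(\pi_i+\rho_i)+1.$$

Suppose that $b_{i-1}\ge1$. If $\pi_i+\rho_i<10$, then $a_i\in(-1,5)$ and so $\pi_i\ge10$, which is absurd. Hence $\pi_i+\rho_i\ge10$ and $b_i>2$. By induction, $b_T>2$. Then $\rho_T=10b_T$, so $b_T>3b_T-1$. This contradiction proves the claim.

List the integers $3K(i-1)+j$, for $1\le i\le T$ and $K\le j\le2K$, as $l_1<l_2<\cdots$, and put $l_0=0$. Let $E_k$ be the span of the first $l_k$ coordinate vectors. Since $A$ is tridiagonal and $\Psi(0)=\Psi'(0)=0$, for $k<TK$ we have

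$$v\in E_k\quad\Longrightarrow\quad\nabla g(v)\in E_{k+1}\ \text{ and }\ g(v)\ge-C_0T, \tag{17}$$

where $C_0=\sup\Phi$.

Take $n=4TK$ and $\sigma>0$, and set

$$F(x)=2\eta+\sigma\zeta\,g(U^Tx/\sigma),$$

where $U$ has $3TK$ orthonormal columns, chosen while the method runs. When the $k$-th point is submitted, $k\le TK$, choose columns $l_{k-1}+1,\dots,l_k$ orthogonal to the earlier columns and to all points submitted so far. At the end, choose the remaining columns in the same way. The $k$-th point then satisfies $U^Tx\in E_{k-1}$. By (17), the answer depends only on columns already chosen, so the construction is consistent.

With $T=\lfloor\eta/(C_0\sigma\zeta)\rfloor$, we obtain (i), and $F\ge\eta$ at the first $TK$ points. The Lipschitz constants of $F'$ and $F''$ are at most $C_1K^2\zeta/\sigma$ and $C_1\zeta/\sigma^2$. Both are at most 1 for $\sigma=(C_1\zeta)^{1/2}$ and $K=\lfloor\sigma^{-1/2}\rfloor$. For small $\zeta_0$ we have $T,K\ge1$, and then $TK\ge c\,\eta\,\zeta^{-7/4}$. For the last assertion, take $K=1$ and $\sigma=C_1\zeta$. $\square$

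In these examples $\chi=\min\{|F|,\|F'\|\}$. Starting from $x_0=0$, this has three consequences.

- With $\eta=1$, we have $\chi\ge\zeta$ at the points in (ii). So the exponent $7/4$ of Theorem 3.5 is optimal. Adding zero components gives the same for every $m$.
- With $\zeta=4\delta\eta$ and $\delta\le1/4$, (2) is solvable with $\theta=1-\delta$ wherever $f\le2f_0$. The lower bound is of order $\delta^{-7/4}\eta^{-3/4}$. So (13) is optimal in both $\delta$ and $\eta$ when $m=1$.
- If only $F'$ is assumed Lipschitz, the rates $N^{-1}$ and $N^{-1/2}$ cannot be improved. Additional smoothness, such as that of Assumption 2.1, is therefore needed.

## 6 Conclusions

The global convergence theory of [1] can be kept while obtaining rates that are faster than those known for methods of Gauss-Newton type. The faster rates require Lipschitz first and second derivatives, but only first derivatives are evaluated, and the feasible set may be any closed convex set. Among dimension-free bounds for deterministic methods, the rate $N^{-4/7}$ for stationarity is optimal. With forcing terms bounded away from 1, so is the rate $N^{-4/3}$ for the residual of a single equation.

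For systems, we have shown only that the optimal residual exponent lies between $6/5$ and $4/3$. The loss comes from the term $M^2r^4/f$ in the proof of (9), which accounts for the turning of the residual vector during the inner iteration.

The bounds count evaluations. Each inner step also needs two projections onto a convex set, and the constants were chosen for simple proofs. No numerical experiments were performed, so the practical value of the method remains to be tested.
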